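\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\D}[2]{D(#1\,\|\,#2)}

\begin{document}

\title{A dimension-free exponential converse to a reverse AM--GM inequality for mixtures of products with bounded ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z=\int\prod_{i=1}^nW_i(\si,\xi_i)\,\pi(d\si)$, where $\xi_1,\dots,\xi_n$ are independent with arbitrary distributions, and the ratio of any two values of each positive function $W_i(\si,\cdot)$ is at most a constant $K>1$. If $A_Z$ and $G_Z$ are the arithmetic and geometric means of $Z$, then
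\[
\ln\E\Big(\frac Z{G_Z}\Big)^s\le\frac{Ks^2}{1+(K-1)s}\,\ln\frac{A_Z}{G_Z}
\quad\text{for}\quad-\frac1{K-1}<s\le1 .
\]
Thus, for a disordered system with independent bounded interactions, the gap between the annealed and quenched free energies controls the variance and the tails of the free energy, with constants that do not depend on the size of the system. Such an inequality was known for Gaussian disorder. The best constant in place of $K$ is shown to lie between $1+(K-1)/6$ and $K$. An equivalent form of the result is a triangle inequality for the square root of the Kullback--Leibler divergence. Under the same ratio condition, applications are given to the second moment method, to contiguity, and to positive martingales.
\end{abstract}

\section{Introduction}\label{intro}

For a positive random variable (r.v.) $X$ with $\E X$ and $\E\ln X$ finite, write
\[
A_X:=\E X,\qquad G_X:=\exp\E\ln X,\qquad\ka_X:=\ln\frac{A_X}{G_X}.
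\]
The AM--GM inequality says that $\ka_X\ge0$. Reverse AM--GM inequalities bound $\ka_X$ when $X$ is nearly constant. Pinelis \cite{pin} studied their converses, which deduce concentration of $X$ from the value of $\ka_X$, and he found the exact upper bounds on $\P(X/G_X\ge v)$ and $\P(X/G_X\le v)$ in terms of $\ka_X$ and $v$.

Being exact, those bounds also show how little $\ka_X$ says about a general $X$. As $v\downarrow0$, the left-tail bound decreases only like $\ka_X/\ln(1/v)$. For $1\le v\le e^{\ka_X}$, both bounds equal $1$. There is no bound on the variance of $\ln X$ or on any negative moment of $X/G_X$.

In the applications to sums in \cite{pin}, the r.v.\ $X$ is a product of independent factors. Here we consider arbitrary mixtures of such products. Let $\xi_1,\dots,\xi_n$ be independent r.v.'s with values in any measurable spaces, let $\pi$ be a finite measure on a space $\Sigma$, and let
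\begin{equation}\label{eq:Z}
Z=\int_\Sigma\prod_{i=1}^nW_i(\si,\xi_i)\,\pi(d\si),
\end{equation}
where the $W_i$ are positive jointly measurable functions such that
\begin{equation}\label{eq:K}
W_i(\si,x)\le K\,W_i(\si,y)\quad\text{for all }i,\si,x,y.
\end{equation}
For real $K>1$, let $\ZZ_K$ denote the class of all r.v.'s of this form with $0<\E Z<\infty$. The number $n$, the measure $\pi$, and the distributions of the $\xi_i$ are unrestricted. Three examples are as follows.
\begin{enumerate}[(i)]
\item If $\xi_i\in[a_i,ca_i]$ with $a_i>0$ and $c>1$, then every nonzero polynomial in $\xi_1,\dots,\xi_n$ with nonnegative coefficients and of degree at most $d\ge1$ in each variable is in $\ZZ_K$, with $K=c^d$.
\item A partition function $\sum_\si\exp\{\beta\sum_iH_i(\si,\xi_i)\}$ with $\beta>0$ and $|H_i|\le1$ is in $\ZZ_K$, with $K=e^{2\beta}$. This covers spin glasses and directed polymers with independent bounded disorder, and constraint satisfaction problems with independent random constraints at positive temperature. Here $\ka_Z$ is the annealed free energy minus the quenched one.
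\item The likelihood ratio of a mixture of product measures with respect to a product measure is in $\ZZ_K$ if the one-coordinate likelihood ratios satisfy \eqref{eq:K}. Here $\ka_Z$ is a Kullback--Leibler divergence.
\end{enumerate}
We show that, throughout $\ZZ_K$, the r.v.\ $\ln Z$ obeys a Bernstein-type inequality in which $2K\ka_Z$ takes the place of the variance.

The closest earlier result is Gaussian. Following the small deviation inequality of Paouris and Valettas \cite{PV}, W.-K.~Chen \cite[Theorem~1]{chen} proved that $s^{-1}\ln\E e^{sF(g)}$ is convex in $s$ when $g$ is a standard Gaussian vector and $F$ is a convex function for which these expectations are finite. For $X=e^{F(g)}$, this gives
\begin{equation}\label{eq:gauss}
\ln\E(X/G_X)^s\le s^2\ka_X\quad\text{for all }s\le1.
\end{equation}
The consequence $\Var\ln X\le2\ka_X$ was used by Schertzer \cite[Section~4]{sch} for the critical Sherrington--Kirkpatrick model; see also \cite{ychen}. Chen's proof relies on convexity and on a Brownian control formula. Neither is available for \eqref{eq:Z}, and in fact no bound valid for all $s\le1$ exists in $\ZZ_K$; see Proposition~\ref{prop:sharp}.

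For general independent $\xi_i$, the method of bounded differences \cite{mcd} gives
\begin{equation}\label{eq:mcd}
\ln\E(Z/G_Z)^s\le\tfrac18\,ns^2\ln^2K\quad\text{for all real }s,
\end{equation}
which grows with $n$ however small $\ka_Z$ may be. Left-tail bounds free of $n$ are known in particular models. They are typically obtained by Talagrand's method \cite{tal,CTT}, which needs estimates of the second moment and of the replica overlap, or from the Markov structure of the model, as in \cite{junk}. We use no information of either kind.

Our proof uses Marton's coordinate-by-coordinate maximal coupling \cite{marton}. Polyanskiy and Wu \cite{PW} combined Marton's inequality with the Lipschitz property of $\ln Z$ to compare entropies of mixtures of products, with bounds that depend on $n$. We instead apply the coupling to the disorder while a configuration $\si$ sampled from the Gibbs measure is held fixed, and we estimate the change of the relative entropy conditionally on $\si$. The first-order part of that change is controlled by the conditional relative entropy itself, and this is what removes $n$.

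\section{Basic results and discussion}\label{results}

Let $Q=Q^1\otimes\dots\otimes Q^n$ be the distribution of $(\xi_1,\dots,\xi_n)$. We regard $Z$ also as a function on the product space, and we define the probability measure $M$ by
\begin{equation}\label{eq:M}
dM:=\frac Z{A_Z}\,dQ.
\end{equation}
With $\D R{R'}:=\int\ln\frac{dR}{dR'}\,dR$ denoting the Kullback--Leibler divergence, we have $\ka_Z=\D QM$.

\begin{theorem}\label{th:}
Let $K>1$, let $Z\in\ZZ_K$, and put $\ka:=\ln(A_Z/G_Z)$.
\begin{enumerate}[(I)]
\item\label{I} For all $s\in\big(-\frac1{K-1},1\big]$,
\begin{equation}\label{eq:main}
\ln\E\Big(\frac Z{G_Z}\Big)^s\le\frac{Ks^2}{1+(K-1)s}\,\ka .
\end{equation}
\item\label{II} $\Var\ln Z\le2K\ka$.
\item\label{III} If $\ka>0$, then
\begin{alignat}{2}
\P\Big(\frac Z{G_Z}\le e^{-y}\Big)&\le\exp\Big\{-\frac{y^2}{4K\ka+2(K-1)y}\Big\}&\quad&\text{for }y\ge0,\label{eq:left}\\
\P\Big(\frac Z{G_Z}\ge e^{y}\Big)&\le\exp\Big\{-\frac{y^2}{4K\ka}\Big\}&&\text{for }0\le y\le2K\ka.\label{eq:right}
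\end{alignat}
\item\label{IV} For every probability measure $R$ with $\D RQ<\infty$,
\begin{equation}\label{eq:triangle}
\Big|\sqrt{\D RM}-\sqrt{\D QM}\,\Big|\le\sqrt{K\,\D RQ}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:main} is an equality at $s=0$ and $s=1$, and as $K\downarrow1$ it takes the Gaussian form \eqref{eq:gauss}. By \eqref{eq:mcd} with $s=1$, the variance factor $2K\ka$ never exceeds $K$ times the factor $\frac14n\ln^2K$ given by bounded differences. It is of smaller order whenever $K$ is fixed and $\ka=o(n)$.
\end{remark}

\begin{remark}
By \eqref{eq:left}, the logarithmic decay of $\P(X/G_X\le v)$ for a general $X$ becomes a power decay in $\ZZ_K$. Inequality \eqref{eq:right} covers the whole interval $1\le v\le e^\ka$ on which the general bound is $1$. For small $\ka$, the two results can be combined. Take $s\in(-\frac1{K-1},0)$ and let $c:=Ks^2/(1+(K-1)s)$. Then \eqref{eq:main} says that $\ka_{Z^s}\le c\ka$, so \cite[Theorem~2.1(IV)] applied to $Z^s$ gives
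\[
\P\Big(\frac Z{G_Z}\le v\Big)\le\frac{e^{c\ka}-1}{v^s-1-s\ln v}\quad\text{for }0<v<1.
\]
\end{remark}

The next proposition shows that restrictions on $s$ are needed on both sides, and that the dependence on $K$ is of the right order for both small and large $K-1$.

\begin{proposition}\label{prop:sharp}
Take any $K>1$.
\begin{enumerate}[(i)]
\item If $s>1$ or $s\le-4K/(K-1)^2$, then there is a sequence in $\ZZ_K$ along which $A_Z/G_Z$ is bounded and $\E(Z/G_Z)^s\to\infty$.
\item Suppose that part~\eqref{I} of Theorem~\ref{th:} holds for all $Z\in\ZZ_K$ when $K$ is replaced by a number $B>1$, both in \eqref{eq:main} and in the range of $s$. Then
\[
B-1\ge\max\Big(\frac{\ln K}3,\frac{(K-1)^2}{4K}\Big)\ge\frac{K-1}6 .
\]
\end{enumerate}
\end{proposition}

We do not determine the smallest such $B$.

\begin{remark}
The representation \eqref{eq:Z} cannot be replaced by the weaker condition that a change of one $\xi_i$ multiplies the r.v.\ by at most $K$. Indeed, let $S$ be the number of heads in $n$ fair tosses and let $X:=K^{-(S-n/2-n^{2/3})_+}$, where $u_\pm:=\max(0,\pm u)$. By Hoeffding's inequality, $G_X\to1$, and hence $A_X\to1$. Yet for every $\la>0$,
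\[
\E X^{-\la}\ge K^{-\la n^{2/3}}\cosh^n\big(\tfrac\la2\ln K\big)\to\infty .
\]
\end{remark}

\section{Applications: the second moment method, contiguity, and positive martingales}\label{appl}

\subsection{Improvement of the second moment method}

A second moment estimate shows that $Z$ is comparable to $A_Z$ with a probability that may be small. A standard next step, as in \cite{frieze}, is to raise that probability by bounded differences. For fixed $K$, this loses a term of order at least $\sqrt n$ in $\ln Z$. The following proposition, together with \eqref{eq:left}, avoids that loss.

\begin{proposition}\label{prop:second}
Let $Z\in\ZZ_K$.
\begin{enumerate}[(i)]
\item If $\P(Z\ge e^{-y}A_Z)\ge e^{-x}$ for some $x,y\ge0$, then $\sqrt{\ka_Z}\le\sqrt{x+y}+\sqrt{Kx}$.
\item We have
\[
\ka_Z\le K\ln\frac{\E Z^2}{(\E Z)^2}\quad\text{and}\quad\Var\ln Z\le2K^2\ln\frac{\E Z^2}{(\E Z)^2}.
\]
\end{enumerate}
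\end{proposition}

So, for fixed $K$, a second moment ratio that is polynomial in $n$ determines $\E\ln Z$ to within $O(\ln n)$ and gives $\Var\ln Z=O(\ln n)$.

As an illustration, consider the two-community stochastic block model \cite{MNS}. Fix $a>b>0$, let $d:=(a+b)/2$, and take $N\ge2a$ vertices. Under $M$, the vertices receive independent uniform signs, and each pair is joined independently with probability $a/N$ or $b/N$ according as its signs agree or not. Under $Q$, each pair is joined independently with probability $d/N$. Then $Z=dM/dQ$ is in $\ZZ_K$ with $K=2a/b$. For independent uniform signs $\tau_1,\dots,\tau_N$ with sum $T$,
\[
\E Z^2=\E\prod_{i<j}(1+\theta\tau_i\tau_j)\le\E e^{\theta T^2/2},\qquad\theta:=\frac{(a-b)^2}{4d(N-d)}.
\]
Suppose that $(a-b)^2\le2(a+b)$, which includes the Kesten--Stigum threshold itself. Then $\theta\le1/(N-d)$, and the bound $\P(T=m)\le e^{-m^2/(2N)}$ gives $\E Z^2\le(N+1)e^d$. Hence $\D QM$ and the variance of $\ln Z$ under $Q$ are both $O(\ln N)$.

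\subsection{Testing a product measure against a mixture}

Let $\operatorname{err}(Q,M):=\int\min(dQ,dM)$ be the smallest possible sum of the two error probabilities in testing $Q$ against $M$. For general measures, $\D QM$ can be arbitrarily large while $\operatorname{err}(Q,M)$ is close to $1$. Under \eqref{eq:K}, this cannot happen.

\begin{proposition}\label{prop:test}
Let $Z\in\ZZ_K$, and let $M$ be as in \eqref{eq:M}. Then
\begin{equation}\label{eq:err}
\tfrac12\exp\{-\D QM\}\le\operatorname{err}(Q,M)\le\exp\Big\{-\frac{\D QM}{(1+\sqrt K)^2}\Big\},
\end{equation}
\begin{equation}\label{eq:hell}
\D QM\le-2(K+1)\ln\int\sqrt{dQ\,dM},
\end{equation}
and, for every event $E$ with $Q(E)>0$,
\begin{equation}\label{eq:transfer}
\sqrt{\ln\frac1{M(E)}}\le\sqrt{\D QM}+\sqrt{K\ln\frac1{Q(E)}} .
\end{equation}
For a sequence of such pairs $(Q^{(N)},M^{(N)})$ with a common $K$, the following are equivalent:
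\begin{enumerate}[(a)]
\item $\liminf_N\operatorname{err}(Q^{(N)},M^{(N)})>0$;
\item $\sup_N\D{Q^{(N)}}{M^{(N)}}<\infty$;
\item $(Q^{(N)})$ is contiguous to $(M^{(N)})$, that is, $M^{(N)}(E_N)\to0$ implies $Q^{(N)}(E_N)\to0$.
\end{enumerate}
\end{proposition}

The classical comparison of the Kullback--Leibler divergence with the squared Hellinger distance \cite{BM} carries a factor of order $1+\ln\sup(dQ/dM)$. Here that factor can be of order $n\ln K$, whereas \eqref{eq:hell} is free of $n$. Dimension-free comparisons in a different setting, that of two Gaussian location mixtures whose mixing measures are supported on a fixed Euclidean ball, were obtained by Lee and Ma \cite{LM}.

\subsection{Positive martingales}

Let $\xi_1,\xi_2,\dots$ be independent, let $\pi$ be a probability measure, and let $W_1,W_2,\dots$ satisfy \eqref{eq:K} and $\E W_i(\si,\xi_i)=1$ for all $i$ and $\si$. Then \eqref{eq:Z} defines a positive martingale $(Z_n)$ with mean $1$, and $\ka_n:=-\E\ln Z_n$ is nondecreasing.

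\begin{proposition}\label{prop:mart}
In this setting, if $\ka_n\to\infty$, then $Z_n\to0$ almost surely and $\ka_n^{-1}\ln Z_n\to-1$ in $L^2$. Otherwise,
\[
\E\sup_nZ_n^{-\la}<\infty\quad\text{for all }\la\in\Big(0,\frac1{K-1}\Big).
\]
\end{proposition}

Thus a nonzero limit automatically has negative moments. For the directed polymer on $\mathbb Z^d$ in a bounded i.i.d.\ environment, negative moments throughout the weak disorder phase were obtained by Junk \cite{junk}. Proposition~\ref{prop:mart} requires neither a Markov reference measure nor identically distributed disorder.

\section{Proofs}\label{proofs}

Divide each $W_i(\si,\cdot)$ by its $Q^i$-integral, absorb these integrals into $\pi$, and divide $Z$ by $A_Z$. This preserves \eqref{eq:K}, $Z/G_Z$, and $M$. We may therefore assume that $\pi$ is a probability measure and that each $W_i(\si,\cdot)$ is a probability density with respect to $Q^i$. Then
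\[
K^{-1}\le W_i\le K,\qquad\E Z=1,\qquad\E\ln Z=-\ka .
\]
In particular, $\ln Z$ is bounded. For real $s$, define the probability measure $Q_s$ by $dQ_s:=Z^s\,dQ/\E Z^s$, so that $Q_0=Q$ and $Q_1=M$. For positive $\rho,p,w$, let
\[
h(\rho):=\rho\ln\rho-\rho+1,\qquad\Phi(p,w):=w\,h(p/w)=p\ln\frac pw-p+w .
\]
Both functions are nonnegative.

Theorem~\ref{th:} will follow from three lemmas. The first is elementary, the second treats one coordinate, and the third combines the coordinates.

\begin{lemma}\label{lem:1}
If $\rho\ge1$, $t>0$, $k\ge1$, and $0\le\eta\le\ln k$, then
\begin{equation}\label{eq:el1}
\int_0^{\rho-1}\ln(e^\eta+kv)\,dv\le k\Big(1+\frac1t\Big)h(\rho)+\frac{t\eta^2}{2k}.
\end{equation}
Also, for all $r>0$,
\begin{equation}\label{eq:el2}
\min(1,r)\,r\,h(1/r)\le h(r).
\end{equation}
\end{lemma}

Let $\nu$ be a probability measure, and let $\rho$ be a probability density with respect to $\nu$. Put
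\[
S_-:=\{\rho<1\},\quad S_+:=\{\rho>1\},\quad\delta:=\int(1-\rho)_+\,d\nu=\int(\rho-1)_+\,d\nu .
\]
By the \emph{resampling rule from $\nu$ to $\rho\nu$} we mean the following Markov kernel. A point $x$ is kept with probability $\min(1,\rho(x))$, and otherwise it is replaced by an independent point with distribution $(\rho-1)_+\nu/\delta$. This rule sends a distribution $p\nu$ to $p'\nu$, where
\begin{equation}\label{eq:p'}
p':=p\min(1,\rho)+m(\rho-1)_+,\qquad m:=\int p\,d\alpha,\qquad\alpha:=\frac{(1-\rho)_+}\delta\,\nu .
\end{equation}
In particular, it sends $\nu$ to $\rho\nu$. If $\delta=0$, every point is kept, and we put $p':=p$ and $m:=1$.

\begin{lemma}\label{lem:2}
Let $\rho,p,w$ be probability densities with respect to $\nu$, bounded away from $0$ and $\infty$, and let $z:=\ln(p/w)$. Let $k\colon S_+\to[1,\infty)$ be a bounded measurable function such that
\begin{equation}\label{eq:k}
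w(x)\le k(y)w(y)\quad\text{and}\quad z(y)-z(x)\le\ln k(y)\quad\text{for all }x\in S_-,\ y\in S_+.
\end{equation}
Then, for all $t>0$,
\begin{equation}\label{eq:one}
\D{p'\nu}{w\nu}\le(1+t)\D{p\nu}{w\nu}
+\Big(1+\frac1t\Big)\Big(\int_{S_-}p\,h(\rho)\,d\nu+m\int_{S_+}k\,h(\rho)\,d\nu\Big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:3}
Let $s<1$, $a:=\max(s,0)$, and $b:=\min(s,0)$. Then, for all $t>0$,
\begin{equation}\label{eq:n}
\D{Q_b}M\le(1+t)\D{Q_a}M+K\Big(1+\frac1t\Big)\D{Q_s}Q .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Write $h:=h(\rho)$. Since $ke^{-\eta}\ge1$, Bernoulli's inequality gives $\ln(e^\eta+kv)\le\eta+ke^{-\eta}\ln(1+v)$. So the integral in \eqref{eq:el1} is at most $(\rho-1)\eta+ke^{-\eta}h$.

The standard inequality $h(1+u)\ge u^2/(2+2u/3)$ for $u\ge0$ implies $\rho-1\le\sqrt{2h}+h$. Also, $k(1-e^{-\eta})\ge e^\eta-1\ge\eta$. Hence
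\[
(\rho-1)\eta+ke^{-\eta}h\le\eta\sqrt{2h}+(\eta+ke^{-\eta})h\le\frac{t\eta^2}{2k}+\frac{kh}t+kh,
\]
which proves \eqref{eq:el1}.

Inequality \eqref{eq:el2} follows by comparing the integrands in
\[
r\,h(1/r)=r-1-\ln r=\int_1^r\frac{r-v}{v^2}\,dv\quad\text{and}\quad h(r)=\int_1^r\frac{r-v}v\,dv .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
We may assume that $\delta>0$. Put $\Delta:=\Phi(p',w)-\Phi(p,w)$. Then $\Delta=0$ where $\rho=1$, and
\[
\D{p'\nu}{w\nu}-\D{p\nu}{w\nu}=\int\Delta\,d\nu .
\]
We shall use twice the identity
\begin{equation}\label{eq:Phi}
\Phi(p,w)=p\,(z-1+e^{-z}).
\end{equation}

On $S_-$ we have $p'=\rho p$, so that
\begin{equation}\label{eq:S-}
\Delta=p\,h(\rho)-(1-\rho)\,p\,z\quad\text{on }S_-.
\end{equation}

Now take $y\in S_+$. Then $p'(y)=\int[p(y)+(\rho(y)-1)p(x)]\,\alpha(dx)$. The function $\Phi(\cdot,w(y))$ is convex, with derivative $\ln(\,\cdot\,/w(y))$. By Jensen's inequality,
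\begin{equation}\label{eq:S+}
\Delta(y)\le\int\alpha(dx)\,p(x)\int_0^{\rho(y)-1}\ln\frac{p(y)+v\,p(x)}{w(y)}\,dv .
\end{equation}
For $x\in S_-$, write $k:=k(y)$ and $\eta:=(z(y)-z_+(x))_+$. By \eqref{eq:k}, we have $0\le\eta\le\ln k$ and
\begin{equation}\label{eq:px}
p(x)\le k\,w(y)\,e^{z_+(x)}.
\end{equation}
So the fraction in \eqref{eq:S+} is at most $e^{z_+(x)}(e^\eta+kv)$. By \eqref{eq:el1}, the inner integral in \eqref{eq:S+} is then at most
\[
(\rho(y)-1)\,z_+(x)+k\Big(1+\frac1t\Big)h(\rho(y))+\frac{t\eta^2}{2k}.
\]

To handle the last term, we show that
\begin{equation}\label{eq:absorb}
p(x)\,\frac{\eta^2}{2k}\le\Phi(p(y),w(y)).
\end{equation}
This is clear if $\eta=0$. If $\eta>0$, then $z_+(x)=z(y)-\eta$. So $\eta\le z(y)$, and \eqref{eq:px} reads $p(x)\le k\,p(y)e^{-\eta}$. Also,
\[
\tfrac12\eta^2e^{-\eta}\le\eta-1+e^{-\eta}\le z(y)-1+e^{-z(y)},
\]
by Taylor's formula and monotonicity. Now \eqref{eq:absorb} follows from \eqref{eq:Phi}.

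Integrating \eqref{eq:S+} over $S_+$, and using $\delta\alpha=(1-\rho)_+\nu$, we get
\[
\int_{S_+}\Delta\,d\nu\le\int_{S_-}(1-\rho)\,p\,z_+\,d\nu
+\Big(1+\frac1t\Big)m\int_{S_+}k\,h(\rho)\,d\nu+t\int_{S_+}\Phi(p,w)\,d\nu .
\]
Add to this the integral of \eqref{eq:S-} over $S_-$. The terms containing $z_+$ and $z$ combine into $\int_{S_-}(1-\rho)\,p\,z_-\,d\nu$. On $S_-$ we have $(1-\rho)^2/2\le h(\rho)$, and everywhere $z_-^2/2\le z-1+e^{-z}$. Therefore, by \eqref{eq:Phi},
\[
(1-\rho)\,p\,z_-\le p\,\frac{(1-\rho)^2}{2t}+t\,p\,\frac{z_-^2}2\le\frac1t\,p\,h(\rho)+t\,\Phi(p,w)\quad\text{on }S_-.
\]
Since $\int_{S_-\cup S_+}\Phi(p,w)\,d\nu\le\D{p\nu}{w\nu}$, inequality \eqref{eq:one} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:3}]
Write $\law(\cdot)$ for a distribution and $x_{<i}:=(x_1,\dots,x_{i-1})$. Let
\[
M_\si^i:=W_i(\si,\cdot)\,Q^i,\qquad\Pi(d\si,dx):=\pi(d\si)\prod_{i=1}^nM_\si^i(dx_i).
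\]
The second marginal of $\Pi$ is $M$. Factor the densities of $Q_a$ and $Q_b$ with respect to $Q$ into conditional densities, as $\prod_ir_i(x_i|x_{<i})$ and $\prod_ir_i'(x_i|x_{<i})$, respectively. All of these are bounded away from $0$ and $\infty$.

\emph{Step 1: the coupling.} Let $(\si,U)$ have density $Z(x)^{a-1}/\E Z^a$ with respect to $\Pi$. This density equals $(dQ_a/dM)(x)$. Hence $\law(U)=Q_a$ and, by the chain rule,
\begin{equation}\label{eq:chainU}
\D{Q_a}M=\D{\law(\si,U)}\Pi=\D{\law(\si)}\pi+\sum_{i=1}^n\E\D{\law(U_i|\si,U_{<i})}{M_\si^i}.
\end{equation}

Construct $V_1,\dots,V_n$ in turn. Let $\FF_i$ be the sigma-algebra generated by $(U_{<i},V_{<i})$, and at step $i$ put
\[
r:=r_i(\cdot|U_{<i}),\qquad r':=r_i'(\cdot|V_{<i}),\qquad\nu:=r\,Q^i,\qquad\rho:=r'/r.
\]
Obtain $V_i$ from $U_i$ by the resampling rule from $\nu$ to $\rho\nu$, using new randomness independent of $(\si,U)$ and of the earlier steps.

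The rule does not involve $\si$, so $V_{<i}$ is conditionally independent of $(\si,U)$ given $U_{<i}$. It follows that $\law(U_i|\si,\FF_i)=\law(U_i|\si,U_{<i})$ and $\law(U_i|\FF_i)=\nu$. Hence $\law(V_i|\FF_i)=r'Q^i$ for every $i$, and so $\law(V)=Q_b$. Data processing, the chain rule, and convexity of the divergence now give
\begin{equation}\label{eq:chainV}
\D{Q_b}M\le\D{\law(\si,V)}\Pi\le\D{\law(\si)}\pi+\sum_{i=1}^n\E\D{\law(V_i|\si,\FF_i)}{M_\si^i}.
\end{equation}

\emph{Step 2: one coordinate.} Fix $i$. Define $p$ and $w$ by
\[
\law(U_i|\si,\FF_i)=p\nu,\qquad w:=W_i(\si,\cdot)/r .
\]
Then $M_\si^i=w\nu$ and $\law(V_i|\si,\FF_i)=p'\nu$, with $p'$ as in \eqref{eq:p'}. We check \eqref{eq:k} with $k:=Kr$.

By \eqref{eq:K}, a change of one coordinate multiplies $Z$ by at most $K$. As a function of $x$, the density $r(x)$ is proportional to $\int Z(U_{<i},x,u)^a\prod_{j>i}Q^j(du_j)$. So the ratio of any two of its values is at most $K^a$, whence $r\ge K^{-a}$ and $k\ge K^{1-a}\ge1$. Similarly, $p(x)/w(x)$ is proportional to
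\[
\int Z(U_{<i},x,u)^{a-1}\prod_{j>i}M_\si^j(du_j).
\]
Therefore $z(y)-z(x)\le(1-a)\ln K\le\ln k(y)$ for all $x$ and $y$.

Next, either $r\equiv1$ (if $s\le0$) or $r'\equiv1$ (if $s>0$). In both cases, $r\ge1$ on $S_-=\{r'<r\}$. So, for $x\in S_-$ and all $y$,
\[
w(x)\le W_i(\si,x)\le K\,W_i(\si,y)=k(y)w(y).
\]
Thus Lemma~\ref{lem:2} applies.

The objects $\nu,\rho,\alpha,k$ are $\FF_i$-measurable. Since $\law(U_i|\FF_i)=\nu$, we have $\E(p(x)|\FF_i)=1$ for $\nu$-almost all $x$, and hence $\E(m|\FF_i)=1$. So the conditional expectation, given $\FF_i$, of the last factor in \eqref{eq:one} is
\[
C_i:=\int_{S_-}r\,h(r'/r)\,dQ^i+K\int_{S_+}r^2h(r'/r)\,dQ^i .
\]
If $s\le0$, then $r\equiv1$ and $C_i\le K\int h(r')\,dQ^i=K\D{r'Q^i}{Q^i}$. If $s>0$, then $r'\equiv1$, $S_-=\{r>1\}$, and $S_+=\{r<1\}$, so \eqref{eq:el2} gives $C_i\le K\D{rQ^i}{Q^i}$. By the chain rule for $\law(V)=Q_s$ in the first case, and for $\law(U)=Q_s$ in the second,
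\[
\sum_{i=1}^n\E C_i\le K\D{Q_s}Q .
\]

\emph{Step 3: summation.} Take expectations in \eqref{eq:one} and sum over $i$. In view of \eqref{eq:chainU}, \eqref{eq:chainV}, and $\D{\law(\si)}\pi\ge0$, this yields \eqref{eq:n}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:}]
Put $\gamma(s):=s(1-s)/(1+(K-1)s)$. Since $G_Z=e^{-\ka}$, inequality \eqref{eq:main} is the same as
\begin{equation}\label{eq:main'}
-\ln\E Z^s\ge\gamma(s)\ka,
\end{equation}
which is trivial for $s\in\{0,1\}$. For every $R$ with $\D RQ<\infty$,
\[
s\D RM+(1-s)\D RQ=\D R{Q_s}-\ln\E Z^s .
\]
Consequently, the inequality
\begin{equation}\label{eq:R}
s\D RM+(1-s)\D RQ\ge\gamma(s)\ka
\end{equation}
for $R=Q_s$ is equivalent to \eqref{eq:main'}, and it implies \eqref{eq:R} for all such $R$.

If $0<s<1$, put $t:=Ks/(1-s)$. After division by $\gamma(s)$, inequality \eqref{eq:R} becomes
\begin{equation}\label{eq:R+}
\ka\le(1+t)\D RM+K\Big(1+\frac1t\Big)\D RQ .
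\end{equation}
If $-\frac1{K-1}<s<0$, put $t:=-Ks/(1+(K-1)s)$. After division by $s$, inequality \eqref{eq:R} becomes
\begin{equation}\label{eq:R-}
\D RM\le(1+t)\ka+K\Big(1+\frac1t\Big)\D RQ .
\end{equation}
For $R=Q_s$, each of these is exactly \eqref{eq:n}, because $\D{Q_0}M=\ka$. This proves part~\eqref{I}.

It also proves \eqref{eq:R+} and \eqref{eq:R-} for all $R$ with $\D RQ<\infty$ and all $t>0$, since in each case $t$ runs over $(0,\infty)$. Taking the infimum in $t$ gives part~\eqref{IV}.

Part~\eqref{II} follows on dividing \eqref{eq:main} by $s^2$ and letting $s\to0$.

For part~\eqref{III}, apply Markov's inequality to $(Z/G_Z)^s$. With $s=-y/(2K\ka+(K-1)y)$, the right-hand side of \eqref{eq:main} equals $|s|y/2$, which gives \eqref{eq:left}. With $s=y/(2K\ka)\in[0,1]$, it is at most $Ks^2\ka=sy/2$, which gives \eqref{eq:right}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
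(i) Let $s>1$. Take the $\xi_i$ uniform on $\{1,K\}$ and let $Z:=\frac12+\frac12\prod_i(\xi_i/\E\xi_i)$. Then $Z\in\ZZ_K$ and $\frac12\le G_Z\le A_Z=1$, while
\[
\E(Z/G_Z)^s\ge2^{-s}\big(\E\xi_1^s/(\E\xi_1)^s\big)^n\to\infty .
\]

For negative $s$, put
\[
\theta:=\frac{K-1}{K+1},\qquad c:=\frac{\theta^2}{1-\theta^2}=\frac{(K-1)^2}{4K}.
\]
Let $n=2\ell$, let the $\xi_i$ be uniform on $\{-1,1\}$, let $\pi$ be uniform on $\{\si\in\{-1,1\}^n\colon\sum_i\si_i=0\}$, and let $W_i(\si,x):=1+\theta\si_ix$. Then $Z\in\ZZ_K$ and $A_Z=1$.

Let $S$ be the number of coordinates equal to $1$. By exchangeability, $Z=M(S=j)/Q(S=j)$ on the event $\{S=j\}$. Under each of $Q$ and $M$, the r.v.\ $S$ is distributed as a sum of $\ell$ i.i.d.\ r.v.'s with support $\{0,1,2\}$ and mean $1$. Their variance is $1/2$ under $Q$ and $(1-\theta^2)/2$ under $M$. By the local limit theorem for lattice distributions, as $\ell\to\infty$, the distribution of $Z$ under $Q$ converges to that of $\sqrt{1+c}\,e^{-cg^2/2}$, where $g$ is standard normal.

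Hence $\E\sqrt Z$ is bounded away from $0$, and \eqref{eq:main'} with $s=1/2$ shows that $\ka_Z$ is bounded. If $s\le-1/c$, then $\E e^{-scg^2/2}=\infty$. So Fatou's lemma gives $\E Z^s\to\infty$, and hence $\E(Z/G_Z)^s\to\infty$.

(ii) By (i), the point $-1/c$ cannot lie in $(-\frac1{B-1},1]$. Thus $B-1\ge c$.

Letting $s\to0$, we also have $\Var\ln Z\le2B\ka_Z$ on $\ZZ_K$. Put $L:=\ln K$, and let $Z$ equal $1/K$ with probability $\varepsilon$ and $1$ otherwise. As $\varepsilon\downarrow0$, we have $\Var\ln Z\sim\varepsilon L^2$ and $\ka_Z\sim\varepsilon(L-1+e^{-L})$. So
\[
B\ge\frac{L^2}{2(L-1+e^{-L})}\ge1+\frac L3 .
\]
The last inequality amounts to $f(L):=6-4L+L^2-(6+2L)e^{-L}\ge0$. This holds because $f(0)=f'(0)=0$ and $f''(L)=2-2(1+L)e^{-L}\ge0$.

Finally, $c\ge(K-1)/6$ if $K\ge3$, and $L/3\ge(K-1)/6$ if $1<K\le3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
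For (i), use \eqref{eq:triangle} with $R:=Q(\cdot\,|\,Z\ge e^{-y})$. Here $\D RQ\le x$ and $\D RM=\D RQ-\int\ln Z\,dR\le x+y$.

For (ii), use \eqref{eq:triangle} with $R:=M$ and then Jensen's inequality, to get $\ka_Z\le K\D MQ\le K\ln\E Z^2$. The variance bound follows from part~\eqref{II} of Theorem~\ref{th:}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
The first inequality in \eqref{eq:err} is the Bretagnolle--Huber inequality, which holds for any two probability measures \cite[Lemma~2.6]{tsy}. For the second, note that $\E\min(1,Z)\le\E Z^s$ for $s\in[0,1]$, and use \eqref{eq:main'} with $s=1/(1+\sqrt K)$, for which $\gamma(s)=(1+\sqrt K)^{-2}$.

Inequality \eqref{eq:hell} is \eqref{eq:main'} with $s=1/2$. To get \eqref{eq:transfer}, use \eqref{eq:triangle} with $R:=Q(\cdot\,|\,E)$, for which $\D RQ=\ln(1/Q(E))$ and $\D RM\ge\ln(1/M(E))$.

Now (a) implies (b) by \eqref{eq:err}, and (b) implies (c) by \eqref{eq:transfer}. If (a) fails, then along a subsequence there are events $E_N$ with $M^{(N)}(E_N)\to0$ and $Q^{(N)}(E_N)\to1$. Taking $E_N:=\emptyset$ for the other $N$, we see that (c) fails.
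\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mart}]
If $\ka_n\to\infty$, then $\E(\ka_n^{-1}\ln Z_n+1)^2\le2K/\ka_n\to0$ by part~\eqref{II} of Theorem~\ref{th:}. In particular, the almost sure limit of the martingale $(Z_n)$ is $0$.

If $(\ka_n)$ is bounded, choose $q>1$ with $q\la<1/(K-1)$. By \eqref{eq:main'} with $s=-q\la$, the submartingale $(Z_n^{-\la})$ is bounded in $L^q$. Doob's maximal inequality completes the proof.
\end{proof}

\end{document}
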